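# The Cost of Worst-Case Deletions in Unlabeled Ordered Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Unlabeled Ordered Sampling* (UOS), a $k$-dim signal is measured by an $n\times k$ Gaussian matrix and a fraction $\theta$ of the measurements is deleted at unknown positions. Haghighatshoar and Caire showed that UOS has a *Restricted Isometry Property* (RIP) dual to that of *Compressed Sensing* (CS). In CS, the RIP makes recovery fast for every support. We ask what recovery for every deletion pattern costs in UOS, and find that the governing quantity is $\theta^2k$. For $n\ge Ck$ and $\theta$ below a small constant, we give an algorithm that recovers every signal under every pattern, with order-optimal stability, in time $2^{O(\theta^2k)}\mathrm{poly}(n)$. It converts deletions into unknown phases. Conversely, under bursty deletions, polynomials of degree $o(\theta^2k/\ln^4 n)$ can neither detect the signal nor correlate with it or with the pattern. Degree $O(\theta^2k+\ln n)$ suffices for detection. Hence about $n/\sqrt k$ worst-case deletions can be corrected in polynomial time, and this number is optimal up to logarithmic factors in the low-degree model, although the RIP tolerates a constant fraction.

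**Index Terms.** Unlabeled sensing, deletion channel, phase retrieval, low-degree polynomials.

## I. Introduction

A vector $y\in\mathbb R^k$ is recovered from noisy linear measurements by least squares when there are enough of them, and by Compressed Sensing (CS) when there are few and $y$ is sparse. In CS, one condition on the matrix settles two questions. The Restricted Isometry Property (RIP) implies that every sparse signal is stably determined by its measurements. It also implies that the signal can be computed quickly, wherever its support lies [1], [2].

In *unlabeled sensing*, one observes

$$x=SBy+w, \tag{1}$$

where $B\in\mathbb R^{n\times k}$ is known, $w$ is noise, and the unknown matrix $S$ selects $m$ of the $n$ measurements. Without noise, $m\ge2k$ generic measurements determine $y$ [3], [4]. Computation is less well understood. The general algorithms in [4], [5] are designed for small $k$. When $S$ is a permutation, least squares is NP-hard [6], noiseless instances can be solved by lattice reduction [7], and polynomials of degree $o(k^{1/4})$ cannot detect the signal [8]. Detection thresholds and fast tests in low dimension were obtained in [9].

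Haghighatshoar and Caire [10] introduced *Unlabeled Ordered Sampling* (UOS), in which $S$ keeps the order of the measurements, as a deletion channel does. They identified the deletion pattern as the dual of the support in CS, and established an RIP when the deleted fraction $\theta$ and the ratio $k/n$ are small constants. They also proposed an alternating minimization algorithm, AltMin. Its analysis assumes an initial selection matrix that shares a constant fraction of its rows with $S$, and the construction of such a matrix was left open.

The RIP of [10] holds for all patterns at once. It is therefore natural to ask whether the duality extends to computation: *how many worst-case deletions can a fast algorithm tolerate?* An elementary baseline enumerates the deletions inside a window of $O(k)$ samples. This costs $2^{O(\theta k\ln(1/\theta))}\mathrm{poly}(n)$, so for $n=O(k)$ it handles only a bounded number of deletions in polynomial time. We know of no published improvement for worst-case patterns, and of no published computational lower bound for the ordered problem.

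### A. Contribution

We show that the cost is governed by $\theta^2k$.

1. We give an algorithm that needs no initialization and runs in time $2^{O(\theta^2k)}\mathrm{poly}(n)$ (Theorem 1). One Gaussian matrix serves all $(y,S,w)$, and the error is $O(\|w\|/\sqrt m)$, with no precision floor. For $n=O(k)$, order $\sqrt{n\ln n}$ arbitrary deletions are corrected in polynomial time.
2. We construct a law on deletion patterns under which polynomials of degree $o(\theta^2k/\ln^4n)$ fail to detect the signal, to estimate $y$, and to estimate $S$ (Theorem 2). Oversampling by a polynomial factor does not help.
3. We show that degree $O(\theta^2k+\ln n)$ suffices for detection (Proposition 5).

Several ingredients come from other problems. The final stage of the algorithm is AltMin [10]. The spectral step is a standard initializer in phase retrieval [11]–[13], for which we need a uniform guarantee. The hard patterns follow the idea of *unpredictable paths* [14], used for minimax detection bounds in [15]. The low-degree model is developed in [16]–[18], and Hermite expansion along a hidden direction is standard in its detection bounds [19]. Our estimation bound compares norms under the planted and null laws, in a spirit close to [20].

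### B. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. The rows of $X$ indexed by $I$ form $X_I$, and $|v|$ is the entrywise modulus of a vector $v$. The $h_\alpha$ are the orthonormal multivariate Hermite polynomials, and $|\alpha|$ is the total degree of a multi-index $\alpha$. The letters $c,C$ denote positive absolute constants. We set $\psi(\tau)=16\tau\ln(e/\tau)$.

## II. Statement of the Problem

### A. Basic Setup

Throughout, $B$ has i.i.d. $\mathsf N(0,1)$ entries, $d=n-m\ge1$ and $\theta=d/n$. The set $\mathcal S$ consists of the $m\times n$ matrices that select rows $r_1<\dots<r_m$. The *offsets* $s_i=r_i-i$ satisfy $0\le s_1\le\dots\le s_m\le d$. As in [10], $\nu_{S,S'}=\langle S,S'\rangle/m$ is the fraction of rows on which $S$ and $S'$ agree.

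The *residual* of $u\in\mathbb R^k$ is

$$\operatorname{res}(u)=\min_{S'\in\mathcal S}\|x-S'Bu\|.$$

The dynamic program of [10, Sec. IV] computes it, together with a minimizer, in $O(mn)$ operations once $Bu$ is known. One iteration of AltMin is

$$S^{t+1}\in\arg\min_{S'\in\mathcal S}\|x-S'By^t\|,\qquad y^{t+1}=(S^{t+1}B)^\dagger x. \tag{2}$$

We count arithmetic operations, and treat elementary functions and eigenvectors as computable in polynomial time.

### B. Low-Degree Algorithms

**Definition 1.** An *algorithm of degree $D$* is a measurable function $f(x,B)$, with values in a Euclidean space, that for each $x$ is a polynomial of degree at most $D$ in the entries of $B$. ◊

The dependence on $x$ is unrestricted. Given a law $\Pi$ on $\mathcal S$ and a noise level $\sigma\ge0$, we consider two distributions. In both, $y$ is uniform on the unit sphere.

- Under $\mathbb P$, the variables $B$, $y$, $S\sim\Pi$ and $w\sim\mathsf N(0,\sigma^2I_m)$ are independent, and $x$ is given by (1).
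- Under $\mathbb Q$, the variables $B$, $y$ and $x\sim\mathsf N(0,(1+\sigma^2)I_m)$ are independent.

All algorithms are assumed to have finite second moments under both.

## III. Restricted Isometry Property

We use the RIP in an additive form, together with a bound on small sets of rows.

**Proposition 1.** (i) Let $G$ be an $N\times k$ standard Gaussian matrix, $\tau\in(0,1]$ and $k\le\tau N$. With probability at least $1-e^{-\tau N}$, we have $\|G_I\|^2\le\psi(\tau)N$ for all $|I|\le\tau N$.

(ii) For each $\eta\in(0,1)$ there is $c_1>0$ such that, if $\theta\le c_1$ and $k\le c_1n$, then with probability at least $1-2e^{-c_1n}$,

$$\big\|(SB)^{\mathsf T}S'B-m\,\nu_{S,S'}I_k\big\|\le\eta m\qquad\text{for all }S,S'\in\mathcal S. \tag{3}$$

*Proof:* See Appendix A. ∎

**Remark 1.** Inequality (3) implies the RIP of [10] with constant $\eta$. It also implies the relaxed RIP of [10] with constant $\delta'$ and precision $\mu'$ whenever $4\eta\le\delta'\mu'^2$. ◊

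We also need a statement for phaseless measurements. Call $A\in\mathbb C^{N\times k}$ *complex Gaussian* if the real and imaginary parts of its entries are i.i.d. $\mathsf N(0,\frac12)$. Denote its rows by $a_j^{\mathsf T}$, and for $b\in\mathbb R^N$ let

$$Z(A,b)=\frac1N\sum_{j=1}^Ne^{-b_j^2}\big(I_k-\operatorname{Re}(a_ja_j^*)\big). \tag{4}$$

**Proposition 2.** For each $\delta_1>0$ there are $\tau,c_2>0$ with the following property. If $A$ is complex Gaussian and $k\le c_2N$, then with probability at least $1-6e^{-c_2N}$, for all unit $y\in\mathbb R^k$ and all $b\in\mathbb R^N$,

$$\big\|b-|Ay|\big\|\le\tau\sqrt N\quad\Longrightarrow\quad\big\|Z(A,b)-\tfrac14yy^{\mathsf T}\big\|\le\delta_1. \tag{5}$$

*Proof:* See Appendix B. ∎

## IV. Recovery Algorithm

### A. From Deletions to Phases

Cut $x$ into blocks of length $L\ll1/\theta$. Most blocks contain no deletion, so they are shifted pieces of $By$. A shift much smaller than $L$ is nearly cyclic, and a cyclic shift changes only the phases of the Fourier coefficients. The Fourier magnitudes of $x$ are therefore phaseless measurements of $y$ with known labels, provided the offsets are known to within a small fraction of $L$.

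Phase retrieval needs $O(k)$ samples. Over that many samples, the offset grows by $O(\theta k)$, which is only $O(\theta^2k)$ steps at the required resolution. We can afford to guess these steps.

### B. Templates

The algorithm uses a small constant $\eta$ and a large constant $C_1$, both fixed in Section V-A. Set

$$K=C_1(k+\ln n),\quad L=\big\lfloor\min\{\eta^2/\theta,\sqrt K\}\big\rfloor,\quad T=\lceil K/L^2\rceil,\quad M=TL^2,\quad W=\lceil\eta L\rceil.$$

Then

$$K\le M\le2K,\qquad\theta L\le\eta^2,\qquad T\le5+4\theta^2K/\eta^4. \tag{6}$$

Divide the first $M\lfloor m/M\rfloor$ indices of $x$ into consecutive *windows* of length $M$. Divide each window into $T$ *segments* of length $L^2$, and each segment into $L$ *blocks* of length $L$.

**Definition 2.** A *template* is a window $J$ together with multiples $o_1\le\dots\le o_T$ of $W$ in $[0,d]$ such that $o_T-o_1\le TW$. Its matrix $G\in\mathbb R^{M\times k}$ has rows indexed by $J$. If $i$ lies in the $q$-th segment, then row $i$ of $G$ is row $i+o_q$ of $B$. ◊

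There are at most $n^2\binom{2T-1}{T-1}\le n^24^T$ templates.

Let $F:\mathbb R^M\to\mathbb C^N$ apply the unitary discrete Fourier transform to each block and keep the frequencies $1\le\omega<L/2$. Then $\|F\|\le1$, and $N\ge M/4$ for $L\ge4$. The rows of $G$ are distinct rows of $B$. By the orthogonality of the discrete sines and cosines, $FG$ is complex Gaussian for each fixed template.

### C. The Algorithm

If $x=0$, return $0$. Otherwise, set $\lambda=\|x\|/\sqrt m$ and proceed as follows.

1. For each template, compute a unit eigenvector $u$ for the largest eigenvalue of $Z(FG,|Fx_J|/\lambda)$. Add $\lambda u$ and $-\lambda u$ to a list.
2. Let $y^0$ be a member of the list with the smallest residual.
3. Run (2) from $y^0$.

## V. Performance Analysis

### A. Choice of Constants

Let $\delta=10^{-5}$, so that $\psi(\delta)\le1/288$. Take $\tau,c_2$ from Proposition 2 with $\delta_1=\delta/100$. Choose $\eta\le\delta/10$ such that

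$$6\eta+3\sqrt{\psi(10\eta)}\le\tau/2. \tag{7}$$

Finally, choose $C_1$ large, then $\theta_0$ small, then $C_0$ large, and assume $\theta\le\theta_0$ and $n\ge C_0k$. These choices make $L$ as large as we wish. In particular, we may assume

$$L\ge1/\eta,\qquad W\le2\eta L,\qquad 4^T\le e^{c_2M/8},\qquad M\le n/2\le m.$$

Let $\mathcal E$ be the event that the following hold.

- (E1) Inequality (3).
- (E2) $\|B_I\|^2\le n/288$ for all $|I|\le\delta n$.
- (E3) $\|B_I\|^2\le2\psi(10\eta)M$ whenever $|I|\le20\eta M$ and $I$ lies in an interval of length $2M$.
- (E4) Implication (5) for $A=FG$, for every template.

By Propositions 1 and 2, $\mathcal E$ fails with probability at most

$$2e^{-c_1n}+e^{-\delta n}+ne^{-20\eta M}+6n^24^Te^{-c_2M/4}.$$

Since $n\ge M\ge C_1(k+\ln n)$, this is at most $e^{-k}$ for large $C_1$. The event $\mathcal E$ depends only on $B$, and the rest of this section is deterministic.

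### B. Existence of a Good Template

**Lemma 1.** On $\mathcal E$, let $v=SBy+e$ with $\|y\|=1$, $S\in\mathcal S$ and $\|e\|\le3\eta\sqrt m$. Then some template satisfies $\big\||Fv_J|-|FGy|\big\|\le\tau\sqrt N$.

*Proof:* Call the increase of the offset across an interval its *drift*. There are at least $m/(2M)$ windows, and their drifts sum to at most $d$. By Markov's inequality, some window $J$ has both $\|e_J\|^2\le4M\|e\|^2/m$ and drift $\Delta\le4Md/m\le8\theta M$. Using (6),

$$\|e_J\|\le6\eta\sqrt M,\qquad\Delta\le8\eta^2M/L\le8\eta TW.$$

Let $o_q$ be the first offset of the $q$-th segment, rounded down to a multiple of $W$. The integer $(o_T-o_1)/W$ is smaller than $\Delta/W+1\le T+1$, so these numbers define a template.

Call a block *bad* if its drift is nonzero or the drift of its segment exceeds $W$. At most $\Delta$ blocks and at most $\Delta/W$ segments are of these two kinds. Hence bad blocks cover at most $8\eta^2M+8\eta M$ indices.

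On any other block, the lag $j=s_i-o_q$ is constant and $0\le j<2W\le4\eta L$. Moreover, $(SBy)_i=(Gy)_{i+j}$ whenever $i$ and $i+j$ both lie in the block. Form $z$ from $Gy$ by shifting each such block cyclically by its lag. Then $|Fz|=|FGy|$, and $z$ differs from $(SBy)_J$ in at most $20\eta M$ positions.

Each of these two vectors uses distinct rows of $B$ from an interval of length $2M$. Applying (E3) to each on the positions where they differ gives

$$\|z-(SBy)_J\|\le2\sqrt{2\psi(10\eta)M}.$$

By (7),

$$\big\||Fv_J|-|FGy|\big\|\le\|v_J-z\|\le\tfrac\tau2\sqrt M\le\tau\sqrt N.\qquad∎$$

### C. Quality of the Initialization

**Proposition 3.** On $\mathcal E$, let $\|y\|=1$ and $\|w\|\le\eta\sqrt m$. Then one of the matrices in Step 1 is within $\delta/100$ of $\frac14yy^{\mathsf T}$, and $\operatorname{res}(y^0)\le\delta\sqrt m$.

*Proof:* By (E1), $|\lambda-1|\le2\eta$. Thus $x/\lambda=SBy+e$ with

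$$\|e\|\le\|w\|+|1-\lambda|\sqrt m\le3\eta\sqrt m.$$

Lemma 1 and (E4) give the first claim.

Let $Z$ be that matrix and $u$ its top eigenvector. The top eigenvalue is at least $1/5$. Projecting the eigenvalue equation on $y^\perp$ shows that the component of $u$ in $y^\perp$ has norm at most $\delta/20$. After a choice of sign, $\|u-y\|\le\delta/4$. Therefore

$$\operatorname{res}(y^0)\le\|x-\lambda SBu\|\le\eta\sqrt m+2\sqrt m\,(\delta/4+2\eta)\le\delta\sqrt m.\qquad∎$$

### D. Contraction of AltMin

The analysis in [10] stops at the precision of the relaxed RIP. Property (E2) removes this floor.

**Proposition 4.** On $\mathcal E$, let $\|y\|=1$, $\|w\|\le\eta\sqrt m$ and $\operatorname{res}(y^t)\le\delta\sqrt m$. Then $\operatorname{res}(y^{t+1})\le\delta\sqrt m$ and

$$\|y^{t+1}-y\|\le\tfrac12\|y^t-y\|+5\|w\|/\sqrt m.$$

*Proof:* The iteration (2) does not increase the residual, which gives the first claim.

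Write $u=y^t$, $S'=S^{t+1}$ and $\nu=\nu_{S,S'}$. We have $\|SBy-S'Bu\|\le2\delta\sqrt m$, so $\|u\|\le2$ by (E1). Expanding the square and using (E1) again,

$$4\delta^2\ge1+\|u\|^2-2\nu\langle y,u\rangle-\eta(1+\|u\|)^2\ge1-\nu^2-9\eta.$$

Hence $1-\nu\le\delta$, and $v=(S-S')By$ has at most $\delta m$ nonzero entries. By (E2) and $n\le2m$,

$$\|(S'B)^{\mathsf T}v\|\le\tfrac1{12}\sqrt m\,\|v\|.$$

The optimality of $S'$ gives $\|x-S'Bu\|\le\|w\|+\|SB(u-y)\|$. Since $v=(x-S'Bu)-w+S'B(u-y)$, we obtain

$$\|v\|\le2\|w\|+3\sqrt m\,\|u-y\|.$$

Finally, $y^{t+1}-y=\big((S'B)^{\mathsf T}S'B\big)^{-1}(S'B)^{\mathsf T}(v+w)$, so

$$\|y^{t+1}-y\|\le\frac2m\Big(\frac{\sqrt m}{12}\|v\|+2\sqrt m\,\|w\|\Big)\le\frac12\|u-y\|+\frac{5\|w\|}{\sqrt m}.\qquad∎$$

### E. Guarantee for Signal Recovery

**Theorem 1.** There are absolute constants $\theta_0,C_0,C>0$ such that the following holds for $\theta\le\theta_0$ and $n\ge C_0k$. With probability at least $1-e^{-k}$ over $B$, simultaneously for all $y\in\mathbb R^k$, $S\in\mathcal S$, $w\in\mathbb R^m$ and $t\ge0$, the algorithm of Section IV satisfies

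$$\|y^t-y\|\le3\cdot2^{-t}\|y\|+C\,\frac{\|w\|}{\sqrt m}.$$

It computes $y^t$ in at most $2^{C\theta^2k}n^C+Ctn^3$ operations.

*Proof:* Work on $\mathcal E$. If $y\ne0$ and $\|w\|\le\eta\sqrt m\|y\|$, rescale so that $\|y\|=1$. Then $\|y^0-y\|\le1+\lambda\le3$, and Propositions 3 and 4 give the bound with constant $10$.

Otherwise, $\|y\|\le\|w\|/(\eta\sqrt m)$. By (E1), every iterate has norm at most $2\|x\|/\sqrt m\le4\|y\|+2\|w\|/\sqrt m$. The bound then holds with constant $5/\eta+2$.

Each of the at most $n^24^T$ templates costs polynomial time, and $T$ is bounded by (6). ∎

**Remark 2.** The triple $(y,S,w)$ may be chosen after seeing $B$. The noise term is of optimal order even when $S$ is known, as the choice $w=SB(y'-y)$ shows. ◊

## VI. Lower Bound

We construct a law on $\mathcal S$ under which two independent patterns share very few rows. Then $x$ reveals little about the low-order Hermite coefficients of $By$. We combine this with the fact that a polynomial of low degree in $B$ depends only weakly on $By$ for a random $y$.

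### A. Bursty Deletions

Set

$$H=1+\ln n,\qquad\mu=\frac\theta{2H},\qquad\Lambda=\frac{3H^2}\theta.$$

Let $g_1,\dots,g_m$ be i.i.d. nonnegative integers with

$$\Pr[g_i\ge s]=\mu/s,\qquad s=1,2,\dots$$

We delete a burst of $g_i$ measurements before the $i$-th retained one, so that $s_i=g_1+\dots+g_i$. The *burst law* $\Pi$ is the law of this pattern conditioned on $s_m\le d$. Measurements after $r_m$ are deleted as well. By Markov's inequality,

$$\Pr[s_m>d]\le\frac{m\,\mathbb E\min\{g_1,d+1\}}{d+1}\le\frac{m\mu H}{d+1}\le\frac12. \tag{8}$$

Let $\Gamma_\ell(R)=\binom{R+\ell-1}{\ell}$ be the number of multisets of size $\ell$ from a set of size $R$, with $\Gamma_0=1$.

**Lemma 2.** Let $S,S'\sim\Pi$ be independent and $R=\langle S,S'\rangle$. Then $\mathbb E\,\Gamma_\ell(R)\le4\Lambda^\ell$ for all $\ell\ge0$.

*Proof:* By (8), it suffices to prove the bound $\Lambda^\ell$ without the conditioning. Let $\varphi$ be the characteristic function of $g_1$. For $|\omega|\le\pi$, keeping only the terms in which one of two independent bursts is empty gives

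$$1-|\varphi(\omega)|^2=\mathbb E\big[1-\cos\omega(g_1-g_1')\big]\ge2(1-\mu)\sum_{s\ge1}\frac{\mu(1-\cos\omega s)}{s(s+1)}\ge\frac\mu2\sum_{s\ge1}\frac{1-\cos\omega s}{s^2}.$$

The last series equals $\pi|\omega|/2-\omega^2/4\ge\pi|\omega|/4$. Hence, for $i\ge1$,

$$u_i:=\Pr[s_i=s_i']=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(\omega)|^{2i}\,d\omega\le\frac1\pi\int_0^\infty e^{-i\mu\pi\omega/8}\,d\omega\le\frac1{\mu i}.$$

With $u_0=1$, we get $\sum_{i=0}^mu_i\le1+H/\mu\le\Lambda$. Since $R=|\{i:s_i=s_i'\}|$ and $s_i-s_i'$ is a random walk,

$$\mathbb E\,\Gamma_\ell(R)=\sum_{1\le i_1\le\dots\le i_\ell\le m}u_{i_1}u_{i_2-i_1}\cdots u_{i_\ell-i_{\ell-1}}\le\Lambda^\ell.\qquad∎$$

### B. Hermite Coefficients

Put $z=By$ and $B_\perp=B(I_k-yy^{\mathsf T})$. Under $\mathbb P$, the vector $z$ is standard Gaussian, the pair $(y,B_\perp)$ is independent of $(z,S,x)$, and $x$ is independent of $S$. Define

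$$c_\alpha(x)=\mathbb E_{\mathbb P}[h_\alpha(z)\mid x],\qquad c'_\alpha(x)=\mathbb E_{\mathbb P}[S\,h_\alpha(z)\mid x],$$

$$\zeta_\ell(x)^2=\sum_{|\alpha|=\ell}c_\alpha(x)^2,\qquad\zeta'_\ell(x)^2=\sum_{|\alpha|=\ell}\|c'_\alpha(x)\|_{\mathsf F}^2.$$

**Lemma 3.** For the burst law and any $\sigma\ge0$,

$$\mathbb E\,\zeta_\ell^2\le4\Lambda^\ell,\qquad\mathbb E\,\zeta_\ell'^2\le4(\ell+1)\Lambda^{\ell+1}.$$

*Proof:* Let $\gamma=(1+\sigma^2)^{-1/2}$, so that $\gamma x$ is standard Gaussian. If $\alpha$ is supported on the rows selected by $S$, Mehler's formula gives

$$\mathbb E[h_\alpha(z)\mid x,S]=\gamma^{|\alpha|}h_{S\alpha}(\gamma x).$$

Otherwise this conditional expectation vanishes.

Expand the squares using independent copies $S,S'$. By orthonormality, $\alpha$ contributes only if it is supported on rows selected by both matrices and $S\alpha=S'\alpha$. In that case, $i\mapsto r_i$ and $i\mapsto r'_i$ are both *increasing* bijections from the support of $S\alpha$ onto that of $\alpha$, so they coincide there. The contributing multi-indices are thus exactly those supported on the $R$ rows $\{r_i:r_i=r_i'\}$. Therefore

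$$\mathbb E\,\zeta_\ell^2=\gamma^{2\ell}\,\mathbb E\,\Gamma_\ell(R),\qquad\mathbb E\,\zeta_\ell'^2=\gamma^{2\ell}\,\mathbb E[R\,\Gamma_\ell(R)].$$

Now use $R\,\Gamma_\ell(R)\le(\ell+1)\Gamma_{\ell+1}(R)$ and Lemma 2. ∎

### C. Polynomials along a Random Direction

For a unit vector $y$, every polynomial $f$ of $B$ has an expansion

$$f(B)=\sum_\alpha h_\alpha(z)\,f_{y,\alpha}(B_\perp). \tag{9}$$

From here on, norms of values of $f$ are Euclidean, which for matrices means the Frobenius norm.

**Lemma 4.** Let $f$ be a vector-valued polynomial of degree at most $D\le k$. Let $y$ be uniform on the sphere and independent of $B$, and set $\beta=3\sqrt{D/k}$. Then, for every $\ell\ge0$,

$$\sum_{|\alpha|=\ell}\mathbb E\|f_{y,\alpha}(B_\perp)\|^2\le\beta^\ell\,\mathbb E\|f(B)\|^2.$$

*Proof:* See Appendix C. ∎

### D. Failure of Low-Degree Algorithms

**Theorem 2.** Let $k\le m<n$ and $\sigma\ge0$, and let $\Pi$ be the burst law. Let $D\ge1$ satisfy

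$$\varepsilon:=3(1+\ln n)\Big(\frac D{\theta^2k}\Big)^{1/4}\le\frac12.$$

Then every algorithm $f$ of degree $D$ obeys the following bounds.

(i) *Detection.* If $f$ is real-valued, then

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le6\varepsilon\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

(ii) *Signal.* For every vector-valued function $\Psi$ with $\mathbb E\Psi(y)=0$ and $\mathbb E\|\Psi(y)\|^2=1$,

$$\mathbb E_{\mathbb P}\langle f,\Psi(y)\rangle\le12\varepsilon\sqrt{\mathbb E_{\mathbb P}\|f\|^2}.$$

In particular, $\mathbb E_{\mathbb P}\|f-y\|^2\ge1-144\varepsilon^2$.

(iii) *Pattern.* If $f$ takes values in $\mathbb R^{m\times n}$, then

$$\mathbb E_{\mathbb P}\langle f,S\rangle\le22\varepsilon\sqrt{m\,\mathbb E_{\mathbb P}\|f\|_{\mathsf F}^2}.$$

*Proof:* The hypothesis implies $D\le k$. Also, $\beta\Lambda=\varepsilon^2$, and hence $\beta\le\varepsilon^2\le1/4$. Fix $x$, and denote the conditional $L^2$ norms by $\|\cdot\|_{\mathbb P,x}$ and $\|\cdot\|_{\mathbb Q,x}$. Expand $f(x,\cdot)$ as in (9), and set

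$$\bar f:=\mathbb E_{\mathbb P}[f\mid x,y,B_\perp]=\sum_\alpha c_\alpha(x)f_{y,\alpha}(B_\perp).$$

This is a function of $(x,y,B_\perp)$, and that triple has the same law under $\mathbb P$ and $\mathbb Q$. We compare $\bar f$ with $f$ under $\mathbb Q$. As $c_0=1$,

$$\bar f-f=\sum_{\ell\ge1}\sum_{|\alpha|=\ell}c_\alpha f_{y,\alpha}-\sum_{|\alpha|\ge1}h_\alpha(z)f_{y,\alpha}.$$

By orthonormality and Lemma 4, the last sum has norm at most $\sqrt{\beta/(1-\beta)}\,\|f\|_{\mathbb Q,x}\le2\varepsilon\|f\|_{\mathbb Q,x}$. To each level of the first sum we apply the Cauchy–Schwarz inequality and Lemma 4. This yields

$$\|\bar f-f\|_{\mathbb Q,x}\le\chi(x)\|f\|_{\mathbb Q,x},\qquad\chi:=2\varepsilon+\sum_{\ell=1}^D\zeta_\ell\,\beta^{\ell/2}. \tag{10}$$

By Lemma 3 and Minkowski's inequality,

$$(\mathbb E\chi^2)^{1/2}\le2\varepsilon+2\sum_{\ell\ge1}\varepsilon^\ell\le6\varepsilon. \tag{11}$$

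Jensen's inequality and (10) also give

$$\|f\|_{\mathbb P,x}\ge\|\bar f\|_{\mathbb Q,x}\ge\tfrac12\|f\|_{\mathbb Q,x}\qquad\text{whenever }\chi(x)\le\tfrac12. \tag{12}$$

(i) We have $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}[\bar f-f]$. By (10) and (11), its modulus is at most $6\varepsilon(\mathbb E_{\mathbb Q}f^2)^{1/2}$. Apply this to $f-\mathbb E_{\mathbb Q}f$.

(ii) Under $\mathbb Q$, the signal $y$ is independent of $(x,B)$. Thus

$$\mathbb E_{\mathbb P}[\langle f,\Psi\rangle\mid x]=\mathbb E_{\mathbb Q}[\langle\bar f-f,\Psi\rangle\mid x]\le\chi\|f\|_{\mathbb Q,x}.$$

If $\chi\le1/2$, this is at most $2\chi\|f\|_{\mathbb P,x}$ by (12). If $\chi>1/2$, the left side is at most $\|f\|_{\mathbb P,x}\le2\chi\|f\|_{\mathbb P,x}$ by the Cauchy–Schwarz inequality. Average over $x$ and use (11). The bound on the mean squared error follows by expanding the square with $\Psi(y)=y$.

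(iii) By the independence of $(y,B_\perp)$ and $(z,S,x)$, and by Lemma 4,

$$\mathbb E_{\mathbb P}[\langle f,S\rangle\mid x]=\sum_\alpha\langle c'_\alpha(x),\mathbb Ef_{y,\alpha}\rangle\le\chi'\|f\|_{\mathbb Q,x},\qquad\chi':=\sum_{\ell=0}^D\zeta'_\ell\,\beta^{\ell/2}.$$

Lemma 3 gives

$$(\mathbb E\chi'^2)^{1/2}\le2\sqrt\Lambda\sum_{\ell\ge0}\sqrt{\ell+1}\,2^{-\ell}\le8\sqrt\Lambda.$$

Since $\|S\|_{\mathsf F}=\sqrt m$, the same two cases bound the conditional expectation by $(2\chi'+2\chi\sqrt m)\|f\|_{\mathbb P,x}$. Averaging over $x$ gives the coefficient $16\sqrt\Lambda+12\varepsilon\sqrt m$. This is at most $22\varepsilon\sqrt m$, because $\Lambda=\varepsilon^2/\beta\le\varepsilon^2m/3$. ∎

### E. Tightness of the Degree

For fixed $x$, the matrices in Step 1 of our algorithm are quadratic in $B$. They yield a test in the class covered by Theorem 2.

**Proposition 5.** The constants of Section V-A can be chosen so that the following holds for $\theta\le\theta_0$, $n\ge C_0k$ and $\sigma\le\eta/2$. There is a real-valued algorithm $f$ of degree at most $C(\theta^2k+\ln n)$ such that, for every law $\Pi$ on $\mathcal S$,

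$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f>n\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*Proof:* Let $p$ be the least even integer with $2^p\ge6n^44^T$. Let $f=\sum\operatorname{tr}(Z^p)\ge0$, where the sum runs over the matrices of Step 1. By (6), the degree $2p$ is as claimed.

Under $\mathbb P$, the hypotheses of Proposition 3 hold with probability at least $1-e^{-1}-1/4>1/3$. Hence $\mathbb E_{\mathbb P}f\ge5^{-p}/3$.

Under $\mathbb Q$ and given $x$, the summands in (4) are independent and centered. Facts (b) and (c) of the Appendix give

$$\mathbb Q[\|Z\|>s]\le2\cdot9^ke^{-cN\min\{s,s^2\}}.$$

Integrating this tail, $\mathbb E_{\mathbb Q}\|Z\|^{2p}\le10^{-2p}$ provided $(k+p)/N$ is below a small absolute constant. This holds when $C_1$ and $L$ are large, since $k+\ln n\le M/C_1$ and $T=M/L^2$. Consequently,

$$(\mathbb E_{\mathbb Q}f^2)^{1/2}\le n^34^T10^{-p}\le\frac{\mathbb E_{\mathbb P}f}{2n},$$

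which implies the claim. ∎

## VII. Discussion and Further Remarks

Let $\theta$ be a small constant and let $n$ lie between $C_0k$ and a fixed power of $k$. The matrix $B$ then has the isometry properties of [10] with high probability, and every signal is stably determined. Nevertheless, by Theorem 2, a constant correlation with the signal requires degree $\Omega(k/\ln^4k)$. In the low-degree model, the duality with CS thus extends to stability but not to efficient recovery.

Theorem 2(iii) bears on the initialization problem of [10]. For a selection matrix $S^1$, the normalized correlation in that statement is exactly $\nu_{S^1,S}$, which the analysis of AltMin requires to be a positive constant. Once $\theta\sqrt k$ exceeds a suitable power of $\ln n$, no matrix-valued polynomial of logarithmic degree attains a constant. For $\theta\le\theta_0$ with $\theta\sqrt k=O(\sqrt{\ln n})$, Proposition 3 supplies an initialization in polynomial time.

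Theorem 2 is unconditional, but it concerns a class of algorithms. It does not cover non-polynomial operations on $B$, such as dynamic programming or lattice reduction, and low-degree predictions are known to fail for some problems [18], [21]. We regard it as evidence, and not as a proof, that noisy UOS requires time exponential in $\theta^2k$ up to logarithmic factors.

Our bounds on the degree differ by a factor $\ln^4n$, and we have not optimized the constants. The lower bound also depends on bursts at all length scales, and makes no claim about uniformly random patterns.

## VIII. Conclusion

We studied the computational cost of worst-case deletions in UOS. A reduction to phase retrieval gives uniform and stable recovery in time $2^{O(\theta^2k)}\mathrm{poly}(n)$. Bursty deletions force any polynomial method to have degree of order $\theta^2k$, up to logarithmic factors. Within that model, the boundary of efficient recovery lies at about $n/\sqrt k$ deletions.

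## Appendix: Proofs

We use the following standard facts [22], [23].

(a) A $p\times k$ standard Gaussian matrix has norm larger than $\sqrt p+\sqrt k+s$ with probability at most $e^{-s^2/2}$.

(b) The unit sphere of $\mathbb R^k$ has a $\tau$-net of size at most $(1+2/\tau)^k$. The norm of a $k\times k$ matrix is at most twice the largest modulus of its bilinear form on a $\frac14$-net. For a symmetric matrix, the quadratic form suffices.

(c) (Bernstein.) An average of $N$ independent centered variables of bounded subexponential norm exceeds $s$ in modulus with probability at most $2e^{-cN\min\{s,s^2\}}$.

(d) (Hanson–Wright.) For a standard Gaussian vector $g$,

$$\Pr\big[|g^{\mathsf T}Xg-\operatorname{tr}X|>s\big]\le2\exp\big(-c\min\{s^2/\|X\|_{\mathsf F}^2,\ s/\|X\|\}\big).$$

### A. Proof of Proposition 1

(i) There are at most $(e/\tau)^{\tau N}$ sets $I$. Apply (a) to each with $s^2=4\tau N\ln(e/\tau)$. The union bound gives failure probability at most $e^{-\tau N}$, and $(2\sqrt{\tau N}+s)^2\le\psi(\tau)N$.

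(ii) For unit vectors $u,v$, the product $\langle SBu,S'Bv\rangle$ is a quadratic form in $\operatorname{vec}(B)$ with matrix $(uv^{\mathsf T})\otimes(S^{\mathsf T}S')$. This matrix has operator norm at most $1$, squared Frobenius norm $m$, and trace $m\nu_{S,S'}\langle u,v\rangle$. By (d), a deviation larger than $\eta m/2$ has probability at most $2e^{-c\eta^2m}$.

Take a union bound over at most $81^k$ pairs from a $\frac14$-net and at most $(e/\theta)^{2\theta n}$ pairs $(S,S')$. For small $c_1$, the total is at most $2e^{-c_1n}$, and (b) gives (3). ∎

### B. Proof of Proposition 2

We first treat a net. Fix unit vectors $y_0,u\in\mathbb R^k$ and let $q=\langle u,y_0\rangle$. Then $a_j^{\mathsf T}u=q\xi+\sqrt{1-q^2}\,\xi'$, where $\xi=a_j^{\mathsf T}y_0$ and $\xi'$ are independent standard complex Gaussians. Since $|\xi|^2$ is exponential with mean one,

$$\mathbb E\big[e^{-|\xi|^2}(1-|a_j^{\mathsf T}u|^2)\big]=q^2\,\mathbb E\big[e^{-|\xi|^2}(1-|\xi|^2)\big]=q^2/4.$$

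The variable on the left has bounded subexponential norm. By (b) and (c), except with probability $2(27/\tau)^ke^{-c'N}$, where $c'>0$ depends only on $\delta_1$,

$$\big\|Z(A,|Ay_0|)-\tfrac14y_0y_0^{\mathsf T}\big\|\le\delta_1/2 \tag{13}$$

holds for all $y_0$ in a $\tau$-net.

Next, let $\tau\le1/25$. Apply Proposition 1(i) to $\sqrt2\operatorname{Re}A$ and $\sqrt2\operatorname{Im}A$, with parameters $1$ and $25\tau$. Except with probability $4e^{-25\tau N}$, all real unit vectors $u$ satisfy

$$\|Au\|^2\le16N,\qquad\|A_Iu\|^2\le\psi(25\tau)N\quad\text{for all }|I|\le25\tau N.$$

Now let $y$ and $b$ be as in (5). Take a net point $y_0$ within $\tau$ of $y$, and put $b^0=|Ay_0|$. Then $\|b-b^0\|\le5\tau\sqrt N$, so at most $25\tau N$ indices have $|b_j-b_j^0|>\sqrt\tau$. The function $e^{-s^2}$ is $1$-Lipschitz and takes values in $(0,1]$. Treating these indices separately from the rest gives

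$$\|Z(A,b)-Z(A,b^0)\|\le17\sqrt\tau+25\tau+\psi(25\tau).$$

Also, $\frac14\|yy^{\mathsf T}-y_0y_0^{\mathsf T}\|\le\tau/2$. Choose $\tau$ so that these two errors sum to at most $\delta_1/2$, and combine them with (13). Finally, choose $c_2\le25\tau$ small enough that the failure probabilities sum to at most $6e^{-c_2N}$. ∎

### C. Proof of Lemma 4

It suffices to treat scalar $f$. The projection onto Hermite degree $\ell$ in $z$ preserves the total Hermite degree. We may therefore assume that $f$ lies in a single Wiener chaos, of order $p$ with $\ell\le p\le D$.

Identify $f$ isometrically with a symmetric tensor $X\in(\mathbb R^n\otimes\mathbb R^k)^{\otimes p}$. For $U\subseteq[p]$, let $P_U(y)$ apply $yy^{\mathsf T}$ to the $\mathbb R^k$-factors indexed by $U$. The part of $f$ of degree $\ell$ in $z$ corresponds to the part of $X$ with exactly $\ell$ factors in $\mathbb R^n\otimes y$. The projection onto that part is dominated by $\sum_{|U|=\ell}P_U(y)$.

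Write $y=g/\|g\|$ with $g$ standard Gaussian. Since $y$ is independent of $\|g\|$ and $\mathbb E\|g\|^{2\ell}\ge k^\ell$,

$$\sum_{|\alpha|=\ell}\mathbb Ef_{y,\alpha}^2\le k^{-\ell}\sum_{|U|=\ell}\mathbb E\langle X,P_U(g)X\rangle. \tag{14}$$

*Step 1: partial traces.* Let $\operatorname{Tr}_{ij}$ contract the $i$-th and $j$-th $\mathbb R^k$-factors. Let $Y$ be any tensor with $p'\le D$ such factors, and possibly other factors. We claim that

$$\sum_{i<j}\|\operatorname{Tr}_{ij}Y\|^2\le Dk\,\|Y\|^2. \tag{15}$$

This is the classical Casimir computation for the orthogonal group. For $a<b$ in $[k]$, let $E_{ab}=e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}$. Direct expansion gives

$$\sum_{a<b}E_{ab}^{\mathsf T}E_{ab}=(k-1)I_k,\qquad\sum_{a<b}E_{ab}^{\mathsf T}\otimes E_{ab}=\operatorname{Swap}-\operatorname{Tr}^{\mathsf T}\operatorname{Tr},$$

where $\operatorname{Swap}$ exchanges the two factors. Let $E_{ab}^{(i)}$ act on the $i$-th factor. Then

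$$0\le\sum_{a<b}\Big\|\sum_iE_{ab}^{(i)}Y\Big\|^2=p'(k-1)\|Y\|^2+2\sum_{i<j}\Big(\langle Y,\operatorname{Swap}_{ij}Y\rangle-\|\operatorname{Tr}_{ij}Y\|^2\Big).$$

The left side of (15) is therefore at most $\frac12p'(k+p'-2)\|Y\|^2$. This proves the claim, since $p'\le D\le k$.

For a set $\mathcal M$ of disjoint pairs in $[p]$, let $\operatorname{Tr}_{\mathcal M}$ contract all of them. Iterating (15) $j$ times counts each $\mathcal M$ of size $j$ in all $j!$ orders, so

$$\sum_{|\mathcal M|=j}\|\operatorname{Tr}_{\mathcal M}X\|^2\le\frac{(Dk)^j}{j!}\|X\|^2. \tag{16}$$

*Step 2: Wick's formula.* The expectation $\mathbb E\langle X,P_U(g)X\rangle$ is a sum over pairings of $2\ell$ indices, $\ell$ from each copy of $X$. A pairing consists of $j$ pairs $\mathcal M$ within the first copy, $j$ pairs $\mathcal M'$ within the second, and a bijection between the remaining indices. Its value is the inner product of $\operatorname{Tr}_{\mathcal M}X$ and $\operatorname{Tr}_{\mathcal M'}X$ after a permutation of factors. It is thus at most

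$$\tfrac12\big(\|\operatorname{Tr}_{\mathcal M}X\|^2+\|\operatorname{Tr}_{\mathcal M'}X\|^2\big).$$

By the symmetry between the two copies, we may charge $\|\operatorname{Tr}_{\mathcal M}X\|^2$ to each pairing.

Given $\mathcal M$, there are at most $D^{\ell-2j}/(\ell-2j)!$ choices of $U$. There are then $\ell!/(2^jj!(\ell-2j)!)$ choices of $\mathcal M'$ and $(\ell-2j)!$ bijections. Using (16), the inequality $D\le\sqrt{Dk}$ and the multinomial theorem,

$$\sum_{|U|=\ell}\mathbb E\langle X,P_U(g)X\rangle\le\sum_{j\le\ell/2}\frac{\ell!\,(Dk)^jD^{\ell-2j}}{j!\,j!\,(\ell-2j)!}\,\|X\|^2\le3^\ell(Dk)^{\ell/2}\|X\|^2.$$

Substituting in (14) completes the proof. ∎
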